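# A Short Proof of Global Convergence for the Bilevel Local Variation Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caruso, Ceparano and Morgan [*CSEF Working Papers*, 620 (2021)] proved that their bilevel local variation method converges globally for a class of unconstrained, finite-dimensional bilevel Nash equilibrium problems. In this class two followers play a non-parametric ratio-bounded game with restricted bounds, two leaders play a potential game, and the data satisfy uniform strong convexity and second-derivative bounds. We give a short, self-contained proof of this theorem under the same assumptions. One contraction estimate and one scalar recursion yield both the convergence and its rate. We recover the authors' error estimate whenever the contraction constant $\kappa$ differs from $1/2$. For $\kappa=1/2$ we show that their estimate can fail, and that the worst-case order of the error is $n2^{-n}$.

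**Keywords:** Bilevel Nash equilibrium problem, ratio-bounded game, potential game, local variation method, inexact fixed-point iteration, error estimate.

## 1 Introduction

Hierarchical models with several leaders and several followers arise in oligopoly theory ([14]) and in electricity markets ([9]). Their equilibria are seldom available in closed form, which motivates methods that only evaluate the payoff functions. One such tool is the *local variation method* (LVM), a coordinate search due to Chernous'ko [6] and analyzed by Cherruault [7]. See [11] for direct search in general and [8] for its use in bilevel optimization.

The setting of this paper is that of Caruso, Ceparano and Morgan [2]. All players minimize, and there are

- a lower-level game $\Omega$, in which follower $j\in\{1,2\}$ chooses $y_j\in Y_j=\mathbb R^{q_j}$ and has payoff $f_j\colon Y\to\mathbb R$, where $Y=Y_1\times Y_2$;
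- for each $y\in Y$, an upper-level game $\Theta_y$, in which leader $i\in\{1,2\}$ chooses $x_i\in X_i=\mathbb R^{p_i}$ and has payoff $l_i(\cdot,y)\colon X\to\mathbb R$, where $X=X_1\times X_2=\mathbb R^p$.

The *bilevel Nash equilibrium problem* is

$$
(\mathrm{BNP})\quad\begin{cases}\text{find a Nash equilibrium }\bar y\text{ of }\Omega\\ \text{and a Nash equilibrium }\bar x\text{ of }\Theta_{\bar y}.\end{cases}
$$

The *bilevel local variation method* (BLVM) of [2] combines the LVM with a relaxed best response iteration (see [1] for earlier work on relaxation). The main result, [2, Theorem 4.2], states that under the assumptions listed in Section 2 below, the BLVM converges from every starting point to the unique solution of (BNP). Its proof introduces seven auxiliary sequences, splits the errors into ten terms and uses a Cauchy product of series. The contraction property on which it rests is imported, case by case, from [3, 4]. The error estimate [2, Theorem 4.3] then needs a second argument. A journal version [5] has appeared. We have had access only to its abstract, so all numbering and comparisons refer to [2].

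Our aim is a simpler proof of the whole theorem, including the imported part. There are two simplifications.

- The three formulas for the relaxation parameter become a single formula. One computation then gives the contraction property, and hence the existence and uniqueness of the lower-level equilibrium.
- The computed iterates are compared directly with the solution, rather than with an exact trajectory. No auxiliary iterates are needed, and one recursion gives both convergence and its rate.

Apart from elementary calculus and convexity, we use only the implicit function theorem and Banach's fixed point theorem.

The underlying techniques are not new. The relaxation parameter and its contraction constant come from [3, 4], and the expansion of a squared norm by which we verify them goes back to Zarantonello [15]. The gradient bound at the end of a coordinate search is classical ([7, 11]). The recursion is Ostrowski's argument for perturbed contractions [13], which Lei, Shanbhag, Pang and Sen [12, Proposition 4] applied to inexact proximal best responses. Our contribution is the reduction of the theorem to these steps, together with a correction: [2, Theorem 4.3] holds when the contraction constant differs from $1/2$, but is false in general at that value. The convergence theorem is not affected.

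Section 2 lists the assumptions. Section 3 proves the contraction property and the unique solvability of (BNP). Section 4 treats the LVM (Section 4.1) and then the convergence theorem and the counterexample (Section 4.2).

## 2 Assumptions on the problem (BNP)

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $-j$ for the follower other than $j$. A function $g\colon\mathbb R^N\to\mathbb R$ is *strongly convex with modulus* $m>0$ if $g-m\|\cdot\|^2$ is convex; this is the normalization of [2].

If such a $g$ is of class $C^2$, then $D^2g\succeq 2mI$. So its Hessian is invertible, its sublevel sets are bounded, and its unique minimizer $\bar z$ is its only critical point. Moreover $2m\|z-\bar z\|^2\le\langle\nabla g(z),z-\bar z\rangle$, whence

$$
\|z-\bar z\|\le\frac{\|\nabla g(z)\|}{2m}\qquad\text{for all }z\in\mathbb R^N. \tag{1}
$$

The following are the hypotheses of [2, Theorem 4.2]. We begin with the lower level.

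$(\mathcal F_1)$ For $j=1,2$, the functions $f_j(\cdot,y_{-j})$, $y_{-j}\in Y_{-j}$, are strongly convex with a common modulus $m_j$.

$(\mathcal F_2)$ For $j=1,2$, the function $f_j$ is of class $C^2$ and $\lambda_j:=\sup_{y\in Y}\|M_j(y)\|<\infty$, where
$$M_j:=[D^2_{y_j}f_j]^{-1}D_{y_{-j}}(D_{y_j}f_j).$$

Put $\lambda:=\lambda_1\lambda_2$ and $H(y_1',y_1'',y_2):=M_1(y_1',y_2)\,M_2(y_1'',y_2)$.

**Definition 2.1** ([4]). The game $\Omega$ is *$(\alpha,\beta)$-ratio-bounded* if $\alpha\le\langle h,Hh\rangle\le\beta$ for every value $H$ of this matrix function and every unit vector $h\in Y_1$.

$(\mathcal G_1)$ $\Omega$ is $(\alpha,\beta)$-ratio-bounded, with $\alpha>1$ or $\min\{\beta,\lambda\}<1$.

Since $\|H\|\le\lambda$, we have

$$
\alpha\le\lambda\qquad\text{and}\qquad\beta\ge-\lambda. \tag{2}
$$

For the upper level the hypotheses are these.

$(\mathcal G_2)$ Each $\Theta_y$ is a potential game ([10]) with potential $P(\cdot,y)$; that is, $l_i(x,y)-P(x,y)$ does not depend on $x_i$, for $i=1,2$.

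$(\mathcal L_1)$ The functions $P(\cdot,y)$, $y\in Y$, are strongly convex with a common modulus $m_P$.

$(\mathcal L_2)$ $P$ is of class $C^2$ and $\rho:=\sup_{X\times Y}\|[D_x^2P]^{-1}D_y(D_xP)\|<\infty$.

The last hypothesis is needed only in Section 4.

$(\mathcal H)$ There are constants $B_1,B_2,A$ such that $\|D^2_{y_j}f_j\|\le B_j$ on $Y$ for $j=1,2$, and $\|D_x^2P\|\le A$ on $X\times Y$.

## 3 Preliminary results and unique solvability

In this section we assume $(\mathcal F_1)$–$(\mathcal F_2)$, $(\mathcal G_1)$–$(\mathcal G_2)$ and $(\mathcal L_1)$–$(\mathcal L_2)$. Let $b_j(y_{-j})$ be the minimizer of $f_j(\cdot,y_{-j})$, let $r(y)$ be the minimizer of $P(\cdot,y)$, and put $b:=b_1\circ b_2$.

**Lemma 3.1.** *The maps $b_1,b_2,r$ are of class $C^1$ and Lipschitz with constants $\lambda_1,\lambda_2,\rho$, respectively. Moreover $Db(y_1)=H(b(y_1),y_1,b_2(y_1))$.*

*Proof.* The three maps are the unique solutions of $D_{y_1}f_1=0$, $D_{y_2}f_2=0$ and $D_xP=0$. By the implicit function theorem they are $C^1$, with derivatives $-M_1$, $-M_2$ and $-[D_x^2P]^{-1}D_y(D_xP)$ evaluated on their graphs. The mean value inequality gives the Lipschitz constants, and the chain rule gives $Db$. $\square$

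To define the relaxation parameter, choose $\gamma$ by any of the following rules that applies:

- **(a)** $\gamma=\alpha$, if $\alpha$ lies strictly between $\lambda^2$ and $1$ (in either order);
- **(b)** $\gamma=\beta$, if $\beta<\min\{\lambda^2,1\}$;
- **(c)** $\gamma=\lambda^2$, if $\lambda<1$.

At least one rule applies. Indeed, if $\lambda\ge1$, then $(\mathcal G_1)$ and (2) give either $\beta<1\le\lambda^2$ or $1<\alpha\le\lambda<\lambda^2$. Set

$$
d:=\lambda^2-2\gamma+1,\qquad \nu:=\frac{\lambda^2-\gamma}{d},\qquad \kappa:=\Big(\frac{\lambda^2-\gamma^2}{d}\Big)^{1/2}. \tag{3}
$$

**Remark 3.1** Every pair $(\nu,\kappa)$ prescribed in [2, (10)–(11)] has this form. The first line there ($\lambda<\sqrt\alpha$ or $1<\alpha\le\lambda$) falls under (a), because $\lambda^2<\alpha\le\lambda$ forces $\alpha<1$. The second line is (b). In the third line $\lambda<1$ and $(\nu,\kappa)=(0,\lambda)$, which is what (c) gives.

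**Lemma 3.2.** *The numbers in (3) are well defined, with $\nu\ne1$ and $0\le\kappa<1$. The map $t(y_1):=\nu y_1+(1-\nu)b(y_1)$ is Lipschitz with constant $\kappa$.*

*Proof.* Each rule gives $\gamma\neq1$. It also gives $|\gamma|\le\lambda$, by (2) and $\min\{\lambda^2,1\}\le\lambda$. Hence
$$d=(\lambda^2-\gamma^2)+(1-\gamma)^2>\lambda^2-\gamma^2\ge0,$$
so $0\le\kappa<1$ and $1-\nu=(1-\gamma)/d\ne0$.

Let $H=Db(y_1)$ and $\|h\|=1$. By Lemma 3.1, $\|Hh\|\le\lambda$ and $\alpha\le\langle h,Hh\rangle\le\beta$. The number $\nu(1-\nu)=(\lambda^2-\gamma)(1-\gamma)/d^2$ is negative under (a), positive under (b) and zero under (c). In each case, therefore, $\nu(1-\nu)\langle h,Hh\rangle\le\nu(1-\nu)\gamma$. It follows that

$$
\begin{aligned}
\|Dt(y_1)h\|^2&=\|\nu h+(1-\nu)Hh\|^2\le\nu^2+2\nu(1-\nu)\gamma+(1-\nu)^2\lambda^2\\
&=1-2(1-\gamma)(1-\nu)+d(1-\nu)^2=1-\frac{(1-\gamma)^2}{d}=\kappa^2 .
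\end{aligned}
$$

The mean value inequality completes the proof. $\square$

**Proposition 3.1.** *Problem (BNP) has exactly one solution $(\bar x,\bar y_1,\bar y_2)$, and it satisfies*

$$
\bar y_1=t(\bar y_1),\qquad\bar y_2=b_2(\bar y_1),\qquad\bar x=r(\bar y_1,\bar y_2). \tag{4}
$$

*Proof.* A pair $(y_1,y_2)$ is an equilibrium of $\Omega$ exactly when $y_1=b(y_1)$ and $y_2=b_2(y_1)$. As $\nu\ne1$, the maps $b$ and $t$ have the same fixed points, and $t$ has exactly one by Banach's theorem. By $(\mathcal G_2)$ and convexity, $x$ is an equilibrium of $\Theta_y$ exactly when $D_{x_1}P(x,y)=0$ and $D_{x_2}P(x,y)=0$, that is, when $x=r(y)$. $\square$

## 4 Numerical approximation

### 4.1 The local variation method

Let $g\colon\mathbb R^N\to\mathbb R$ and $\epsilon>0$, and let $e_1,\dots,e_N$ be the standard basis. A point $z$ is *stable* if $g(z)\le g(z\pm\epsilon e_i)$ for all $i$ and both signs.

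> **Algorithm 1 (LVM).** *Data:* a function $g$, a range $\epsilon>0$, an initial point $z^0$.
>
> 1. Set $z=z^0$.
> 2. (Sweep.) For $i=1,\dots,N$ in turn, replace $z$ by a minimizer of $g$ on $\{z,\,z+\epsilon e_i,\,z-\epsilon e_i\}$, keeping $z$ if it is one.
> 3. If $z$ is stable, return $\mathrm{LVM}(g,\epsilon,z^0):=z$. Otherwise go to step 2.

The treatment of ties is left implicit in [2]. We use it only for termination: the estimates below hold for arbitrary stable points.

**Lemma 4.1.** *Let $g$ be of class $C^2$ and strongly convex with modulus $m$, and let $\|D^2g\|\le C$ on $\mathbb R^N$. Then Algorithm 1 terminates. If $\bar z$ is the minimizer of $g$, every stable point $z$ satisfies*
$$\|z-\bar z\|\le\frac{\sqrt N\,C}{4m}\,\epsilon .$$

*Proof.* All visited points lie in the finite set $(z^0+\epsilon\mathbb Z^N)\cap\{g\le g(z^0)\}$. A sweep that starts at a non-stable point strictly lowers $g$, so the algorithm terminates. At a stable point, Taylor's formula gives
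$$0\le g(z\pm\epsilon e_i)-g(z)\le\pm\epsilon\,\partial_ig(z)+\tfrac12C\epsilon^2 .$$
Hence $|\partial_ig(z)|\le C\epsilon/2$ for every $i$, and (1) gives the bound. $\square$

### 4.2 The bilevel local variation method

The following is [2, Algorithm 2], with the asterisks on the iterates omitted.

> **Algorithm 2 (BLVM).** *Data:* $\epsilon_0>0$ and $(\tilde w_0,\tilde u_0,v_0)\in X\times Y_1\times Y_2$.
>
> Set $u_0=\mathrm{LVM}(f_1(\cdot,v_0),\epsilon_0,\tilde u_0)$ and $w_0=\mathrm{LVM}(P(\cdot,u_0,v_0),\epsilon_0,\tilde w_0)$.
>
> For $n=1,2,\dots$, with $\epsilon_n=\epsilon_0/2^n$, set
>
> 1. $v_n=\mathrm{LVM}(f_2(u_{n-1},\cdot),\epsilon_n,v_{n-1})$;
> 2. $\tilde u_n=\mathrm{LVM}(f_1(\cdot,v_n),\epsilon_n,u_{n-1})$;
> 3. $u_n=\nu u_{n-1}+(1-\nu)\tilde u_n$;
> 4. $w_n=\mathrm{LVM}(P(\cdot,u_n,v_n),\epsilon_n,w_{n-1})$.

**Theorem 4.1.** *Assume $(\mathcal F_1)$–$(\mathcal F_2)$, $(\mathcal G_1)$–$(\mathcal G_2)$, $(\mathcal L_1)$–$(\mathcal L_2)$ and $(\mathcal H)$, and let $\nu,\kappa$ be given by (3). For every $\epsilon_0>0$ and every initial point, Algorithm 2 is well defined and $(w_n,u_n,v_n)$ converges to the unique solution of (BNP). More precisely, there is a constant $F$, depending on the problem and the initial data, such that for all $n\ge0$*

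$$
\|(w_n,u_n,v_n)-(\bar x,\bar y_1,\bar y_2)\|\le F\omega_n,\qquad
\omega_n:=\begin{cases}\max\{\kappa,\tfrac12\}^n,&\kappa\ne\frac12,\\[2pt](n+1)2^{-n},&\kappa=\frac12.\end{cases} \tag{5}
$$

*Proof.* By Lemma 4.1 every call of the LVM terminates, and for $n\geq1$

$$
\|v_n-b_2(u_{n-1})\|\le c\epsilon_n,\qquad\|\tilde u_n-b_1(v_n)\|\le c\epsilon_n,\qquad\|w_n-r(u_n,v_n)\|\le c\epsilon_n, \tag{6}
$$

where $c:=\frac14\max\{\sqrt{q_1}B_1/m_1,\ \sqrt{q_2}B_2/m_2,\ \sqrt p\,A/m_P\}$. The first two bounds and Lemma 3.1 give

$$
\|u_n-t(u_{n-1})\|=|1-\nu|\,\|\tilde u_n-b_1(b_2(u_{n-1}))\|\le K\epsilon_n,\qquad K:=|1-\nu|(1+\lambda_1)c .
$$

Put $a_n:=\|u_n-\bar y_1\|$. Since $t(\bar y_1)=\bar y_1$, Lemma 3.2 yields

$$
a_n\le\kappa a_{n-1}+K\epsilon_n,\qquad\text{and so}\qquad a_n\le\kappa^na_0+K\epsilon_0\sum_{k=1}^n\kappa^{n-k}2^{-k}. \tag{7}
$$

The sum equals $(\kappa^n-2^{-n})/(2\kappa-1)$ if $\kappa\ne\frac12$, and $n2^{-n}$ if $\kappa=\frac12$. Thus $a_n=O(\omega_n)$. Finally, by (4), (6) and Lemma 3.1,

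$$
\|v_n-\bar y_2\|\le c\epsilon_n+\lambda_2a_{n-1},\qquad\|w_n-\bar x\|\le c\epsilon_n+\rho\,(a_n+\|v_n-\bar y_2\|). \tag{8}
$$

Both right-hand sides are $O(\omega_n)$, because $\epsilon_n\le\epsilon_0\omega_n$ and $\omega_{n-1}\le2\omega_n$. This proves (5), and $\omega_n\to0$ since $\kappa<1$. $\square$

Theorem 4.1 contains [2, Theorem 4.2] in full, and it gives R-linear convergence for every value of $\kappa$. For $\kappa\ne\frac12$ it also gives the bound $F\kappa^n+G2^{-n}$ of [2, Theorem 4.3], with $G=F$, and the rate in [2, Proposition 4.2].

**Remark 4.1** Convergence persists for any positive ranges $\epsilon_n\to0$, without the monotonicity and summability required in [2, Remark 4.2]. Indeed, the first inequality in (7) shows that $(a_n)$ is bounded and that $\limsup a_n\le\kappa\limsup a_n$. So $a_n\to0$, and (8) handles the other components. The same argument shows that $(\mathcal H)$ can be replaced by any condition under which the three errors in (6) tend to zero; compare [2, Remark 4.1].

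The proof of [2, Theorem 4.3] divides by $1-2\kappa$ in formula (48). The next example shows that the statement itself fails at $\kappa=\frac12$, and that the factor $n+1$ in (5) is of the right order.

**Example 4.1** Let $X=Y_1=Y_2=\mathbb R^2$, $\mathbf 1=(1,1)$ and $Q(z)=3z_1^2-4z_1z_2+3z_2^2$. Define

$$
f_1(y_1,y_2)=Q(y_1-\tfrac12y_2),\qquad f_2(y_1,y_2)=\|y_2-y_1\|^2,\qquad l_1=l_2=P=\|x\|^2 .
$$

The form $Q$ is positive definite, $M_1=-\frac12I$ and $M_2=-I$. All the assumptions hold with $\lambda=\frac12$ and $(\alpha,\beta)=(0,\frac12)$, and the solution is the origin. Both (3) and [2, (10)–(11)] give $\nu=0$ and $\kappa=\frac12$.

First run the LVM on $Q$ with range $1$. Each coordinate update selects, among its three candidates, the one nearest to $\frac23$ of the other coordinate. So $\mathbf 1$ is stable and is left unchanged by a sweep. For an integer $k\ge2$, the point $(k,k)$ is not stable, and a sweep performs
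$$(k,k)\to(k-1,k)\to(k-1,k-1).$$
No ties occur. Hence $\mathrm{LVM}(Q,1,k\mathbf 1)=\mathbf 1$ for every integer $k\ge1$.

Now run Algorithm 2 with $\epsilon_0=1$, $\tilde w_0=0$, $\tilde u_0=\mathbf 1$ and $v_0=0$. We claim that

$$
u_n=(n+1)\epsilon_n\mathbf 1,\qquad v_n=2n\epsilon_n\mathbf 1\qquad\text{for all }n\ge0 .
$$

This is true for $n=0$. If it is true for $n-1$, then $v_{n-1}$ and $u_{n-1}=2n\epsilon_n\mathbf 1$ both lie in $\epsilon_n\mathbb Z^2$. The only stable point of $\|\cdot-u_{n-1}\|^2$ in this lattice is $u_{n-1}$, so $v_n=2n\epsilon_n\mathbf 1$. In the variable $z=(y_1-\frac12v_n)/\epsilon_n$, step 2 of Algorithm 2 is the LVM for $Q$ with range $1$, started at $n\mathbf 1$. It returns $z=\mathbf 1$, so $u_n=\frac12v_n+\epsilon_n\mathbf 1=(n+1)\epsilon_n\mathbf 1$. This proves the claim.

Consequently $\|u_n-\bar y_1\|=\sqrt2\,(n+1)2^{-n}$. No bound of the form $F\kappa^n+G2^{-n}=(F+G)2^{-n}$ can hold for all $n$.

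**Remark 4.2** The failure also occurs when $\alpha$ and $\beta$ are the best possible bounds. Give follower 1 a third coordinate $s$, add $s^2$ to $f_1$, and start from $s=0$. Then $H=\operatorname{diag}(\frac12,\frac12,0)$, so $(\alpha,\beta)=(0,\frac12)$ is optimal and $\lambda$ is unchanged. The new coordinate never moves, and the others evolve as in Example 4.1.
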